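# Exact pseudo-observations for discrete copulas at the cost of rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula probability mass function (p.m.f.) of an $r\times s$ table $p$ is its rescaling $u_{ij}=\alpha_ip_{ij}\beta_j$ with uniform margins. Inference on $u$ is complicated by the fact that the data come from $p$ and not from $u$. We show that an exact random sample from $u$ can be extracted from a random sample from $p$. Let $\kappa=\max_{i,j}\alpha_i\beta_j$. We assume a known upper bound on $\kappa$ and a known bound, smaller than one, on the maximal correlation of $u$. The support may be unknown and the odds ratios unbounded. For any $\delta\in(0,1]$, a sequential procedure selects $m$ observations that are exactly i.i.d. from $u$. On average it reads at most $(1+\delta)\kappa m$ observations, plus a start-up cost of $\kappa\max(r,s)/\delta^2$ times a factor that is polylogarithmic for a fixed correlation bound. For tables that satisfy the two bounds with some slack, the factor $\kappa$ is optimal among subsampling procedures, and among all procedures if it is attained at a cell of small mass. In the worst case, a start-up cost of $r^{1-o(1)}$ is unavoidable. Exactly margin-free, finite-sample inference thus becomes possible, even in tables whose cells are almost all empty. The sampler works for $I$-projections on any bivariate Fréchet class with positive margins.

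**Keywords:** Bernoulli factory; discrete copula; $I$-projection; iterative proportional fitting; maximal correlation; Sinkhorn's algorithm.

## 1. Introduction

Let $(X,Y)$ be a random vector with unknown p.m.f. $p$ on $I_{r,s}=I_r\times I_s$, where $I_r=\{1,\dots,r\}$. Geenens (2020) proposed to describe its dependence by the *copula p.m.f.* $u_{ij}=\alpha_ip_{ij}\beta_j$, with the positive factors chosen to make both margins uniform. It is computed by the iterative proportional fitting procedure (IPFP). Kojadinovic and Martini (2024) developed estimators and goodness-of-fit tests for $u$ when $p$ has rectangular support. Geenens, Kojadinovic and Martini (2025) extended the asymptotic theory to other supports and to any dimension. In both works the table is fixed and the sample size tends to infinity.

One feature of continuous copula theory is missing from this program. With continuous data, the law of the ranks depends on the copula only, so rank-based inference is margin-free at every sample size. In the discrete case, as Kojadinovic and Martini (2024, Section 4.2.2) point out, no counts from $u$ are available. Their likelihood is therefore a pseudo-likelihood, and the null limit of their chi-square statistic depends on the margins. Their simulations also show large biases when the margins are uneven. We ask whether observations from $u$ can be obtained after all, and at what price.

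If the weights $w_{ij}=\alpha_i\beta_j$ were known, rejection sampling would give one observation from $u$ for every $\kappa=\max w_{ij}$ observations from $p$. But $w$ depends on $p$, and estimated weights give the wrong law.

Our first and main contribution (Theorem 3.1) is that not knowing $w$ costs only an arbitrarily small relative overhead and a start-up period. Suppose that the squared maximal correlation of $u$ is at most $1-\gamma$ and that $\kappa\le K$, with $\gamma$ and $K$ known. We construct a procedure whose outputs are exactly i.i.d. from $u$. To produce $m$ of them, it reads on average at most
$$
\kappa\Big\{(1+\delta)m+C\,\frac{\max(r,s)}{\delta^2}\Big(\frac1\gamma\log\frac{eK\max(r,s)}{\gamma\delta}\Big)^6\Big\}
$$
observations, where $C$ is universal. The start-up cost is governed by the number of categories and not by the number of cells. The idea is to run the IPFP on the data stream instead of on an estimated table. With one buffer per row, a stream can be turned into an i.i.d. stream from the row-rescaled *true* p.m.f., so no estimation error enters. A Bernoulli factory, called only rarely, then removes the error left after logarithmically many steps.

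A second contribution consists of lower bounds. For tables satisfying the assumptions with some slack, the factor $\kappa$ cannot be improved by any subsampling procedure. It cannot be improved by any procedure at all if it is attained at a cell of small mass. In the worst case, even a single output requires $r^{1-o(1)}$ observations.

A third contribution, needed for the first, is a global convergence rate for the IPFP in terms of the maximal correlation of its limit. It allows zeros and has a short proof.

Exact simulation from a function of an unknown distribution is the Bernoulli factory problem of Keane and O'Brien (1994) and Nacu and Peres (2005). For several parameters, see Morina (2021), Paes Leme and Schneider (2022) and Taylor (2026). These works study the existence and the cost of a single output. Paes Leme and Niazadeh (2026) give factories of polynomial cost for a different task, that of drawing a random vertex of a polytope with a prescribed mean. The rescaling of large random matrices is studied by Landa (2020) and by Duan, Lyu and Powell (2026), who approximate the rescaled matrix but do not sample from the population one. We know of no earlier exact sampler for $u$ whose cost per output is free of the size of the table.

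Section 2 contains the results on the IPFP. Section 3 states the main theorem and describes the procedure, and Section 4 gives the lower bounds. Section 5 draws the consequences for inference, and Section 6 lists limitations. The proofs are in the appendices.

## 2. $I$-projections on Fréchet classes and the IPFP

### 2.1. Notation

Let $r,s\ge2$. Fix strictly positive target margins $a$ on $I_r$ and $b$ on $I_s$, and put
$$
N=1/\min\{\min_ia_i,\min_jb_j\}\ \ge\ \max(r,s).
$$
The copula case is that of uniform targets, for which $N=\max(r,s)$. A product such as $wp$ of two $r\times s$ matrices is entrywise. We write $x_{i+}$ and $x_{+j}$ for row and column sums, and $\operatorname{osc}f=\max f-\min f$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

The *maximal correlation* $\sigma(x)$ of a p.m.f. $x$ with positive margins is the second singular value of the matrix $(x_{ij}/\sqrt{x_{i+}x_{+j}})$. If $\sigma(x)<1$, the support of $x$ is connected as a bipartite graph.

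A nonnegative matrix $x$ is *scalable* if $(\alpha_ix_{ij}\beta_j)$ has margins $a$ and $b$ for some positive vectors $\alpha,\beta$. The rescaled matrix is then unique. It is the $I$-projection $\mathcal I(x)$ of $x$ on the Fréchet class with these margins (Csiszár, 1975, Section 3). If $\sigma(\mathcal I(x))<1$, connectedness makes the *weights* $w_{ij}(x)=\alpha_i\beta_j$ unique for every cell, including empty ones. We put $\kappa(x)=\max_{i,j}w_{ij}(x)$.

For a p.m.f. $p$ we have $\kappa(p)\ge1$. We also have $a_i\le\alpha_i\max\beta$ and $b_j\le\beta_j\max\alpha$, so that
$$
\operatorname{osc}\log\alpha\le\log(N\kappa(p)),\qquad \operatorname{osc}\log\beta\le\log(N\kappa(p)).\tag{2.1}
$$

For $\gamma\in(0,1]$ and $K\ge1$, our model is
$$
\mathcal P_{\gamma,K}=\{p \text{ a scalable p.m.f.}:\ \sigma(\mathcal I(p))^2\le1-\gamma,\ \kappa(p)\le K\}.
$$
Every scalable p.m.f. with connected support belongs to some $\mathcal P_{\gamma,K}$. This includes every p.m.f. with rectangular support.

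### 2.2. A global rate for the IPFP

The IPFP alternately rescales the rows to $a$ and the columns to $b$, starting with the rows. We shall use the following fact.

**(M)** If both margins of the starting matrix are within a factor $e^{\pm\eta}$ of their targets, every multiplier used by the IPFP lies in $[e^{-2\eta},e^{2\eta}]$.

This is clear for the first two steps. Afterwards, each step perturbs an exact margin by an average of the current multipliers.

Let $u$ have margins $a$ and $b$. Define the conditional expectation operators $Pg(i)=\sum_ju_{ij}g_j/a_i$ and $Qh(j)=\sum_iu_{ij}h_i/b_j$, and let
$$
\Phi(f)=-\log Q\big(1/Pe^{f}\big).\tag{2.2}
$$
Suppose that the IPFP starts from a matrix $(h_iu_{ij}e^{f_0(j)})$ with $h>0$, and put $f_t=\Phi^t(f_0)$. After $2t+1$ steps it reaches
$$
u_{ij}\,e^{f_t(j)}/Pe^{f_t}(i),\tag{2.3}
$$
which is within a factor $e^{\pm\operatorname{osc}f_t}$ of $u$. The map $\Phi$ is order-preserving, commutes with the addition of constants and fixes $0$. Hence it is non-expansive for $\|\cdot\|_\infty$, and the values of $\Phi(f)$ lie in $[\min f,\max f]$.

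**Proposition 2.1 (Global rate).** *If $\sigma(u)^2\le1-\gamma$, then for all $f_0$ and $t\ge0$,*
$$
e^{\operatorname{osc}f_t/2}-1\ \le\ \sqrt N\,e^{-\gamma t/4}\,\big(e^{\operatorname{osc}f_0/2}-1\big).
$$

The global rate of Franklin and Lorenz (1989) requires a positive matrix and degrades with its odds ratios. The rate $\sigma(u)^2$ of Knight (2008) is asymptotic.

### 2.3. Stability

The next result is close to the condition number bounds of Kwok, Lau and Ramachandran (2021). We derive it from Proposition 2.1.

**Proposition 2.2 (Stability).** *Let $u$ have margins $a,b$ and satisfy $\sigma(u)^2\le1-\gamma$. Let $\eta\le c\gamma^2/\log(eN)$, and let $x$ be a nonnegative matrix such that*
$$
\max_i\Big|\frac{x_{i+}}{a_i}-1\Big|\le\eta,\qquad \max_j\Big|\frac{x_{+j}}{b_j}-1\Big|\le\eta,\qquad \Big\|\Big(\frac{x_{ij}-u_{ij}}{\sqrt{a_ib_j}}\Big)\Big\|_{\rm op}\le\eta .
$$
*Then $x$ is scalable, $\sigma(\mathcal I(x))^2\le1-\gamma/2$, and $|\log w_{ij}(x)|\le C\eta\log(eN)/\gamma$ for all $(i,j)$.*

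## 3. Exact sampling from an $I$-projection

### 3.1. The main result

A *procedure* reads i.i.d. draws $Z_1,Z_2,\dots$ from $p$ and may use independent auxiliary randomness. At stopping times $\tau_1\le\tau_2\le\cdots$ it releases outputs $V_1,V_2,\dots\in I_{r,s}$. It is *exact* on a set of p.m.f.s if, for every $p$ in that set, the $\tau_m$ are almost surely finite and the outputs are i.i.d. from $\mathcal I(p)$. It is a *subsampling* procedure if its outputs are draws already read, with no draw used twice.

**Theorem 3.1 (Exact pseudo-observations).** *Let $\gamma,\delta\in(0,1]$ and $K\ge1$, and put $\ell=\gamma^{-1}\log\{eNK/(\gamma\delta)\}$. There is a subsampling procedure, depending only on $a,b,\gamma,K,\delta$, that is exact on $\mathcal P_{\gamma,K}$ and satisfies*
$$
\mathbb E_p\tau_m\le\kappa(p)\Big\{(1+\delta)\,m+\frac{CN\ell^6}{\delta^2}\Big\}\qquad\text{for all }p\in\mathcal P_{\gamma,K}\text{ and }m\ge1 .
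$$

The bound involves the actual value $\kappa(p)$. The prior bound $K$ enters only through a logarithm, so it can be chosen very conservatively.

### 3.2. The IPFP on a stream

Consider an i.i.d. stream from a p.m.f. $v$ with positive margins. A *row step* draws independent labels $L_1,L_2,\dots$ from $a$. Its $n$th output is the earliest unused item of the stream in row $L_n$. Items read along the way are stored for later use. A *column step* is defined in the same way, with labels from $b$.

**Proposition 3.2 (One step).** *The outputs of a row step are i.i.d. with p.m.f. $a_iv_{ij}/v_{i+}$. Let $\mu=\max_ia_i/v_{i+}$ and $\varepsilon>0$. There is a random variable $S\ge0$ with $\mathbb ES\le N\log(eN)/\varepsilon$ such that, simultaneously for all $n$, the first $n$ outputs require at most $(1+\varepsilon)\mu(n+S)$ inputs. The same holds for column steps.*

A chain of such steps therefore samples exactly from the corresponding IPFP iterate of the unknown $v$.

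### 3.3. Removing the last error

Call a positive matrix $\hat w=(\hat\alpha_i\hat\beta_j)$ *admissible* if $\operatorname{osc}\log\hat\alpha$ and $\operatorname{osc}\log\hat\beta$ are at most $\log(2NK)$. For such a $\hat w$, write the matrix obtained from $\hat wq$ after $2t+1$ steps of the IPFP as $W^{[t]}(q)\,q$. Here $W^{[t]}(q)$ is the product of $\hat w$ and all the multipliers used. Put $\Lambda=eNK/\gamma$.

**Proposition 3.3 (A small unbiased correction).** *Let $\hat w$ be admissible, let $T\ge C\gamma^{-1}\log\Lambda$, and let $\mathbf i\in I_{r,s}$. There is a randomized estimator $\hat G_{\mathbf i}$, using at most $C$ draws on average, such that*
$$
|\hat G_{\mathbf i}|\le\Lambda^Ce^{-\gamma T/2}\qquad\text{and}\qquad \mathbb E_p\hat G_{\mathbf i}=\frac{w_{\mathbf i}(p)}{W^{[T]}_{\mathbf i}(p)}-1\quad\text{for all }p\in\mathcal P_{\gamma,K}.
$$

The estimator combines the half-sample comparison of Nacu and Peres (2005) with the random truncation of McLeish (2011) and Rhee and Glynn (2015). That more smoothness gives faster factories is the theme of Holtz, Nazarov and Peres (2011). What we need in addition is that all constants are polynomial in $\Lambda$.

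### 3.4. The procedure

Let $T=\lceil C_0\ell\rceil$, $\varepsilon=c_0\delta/T$ and $z=C_1T^2$. The universal constants $c_0,C_0,C_1$, and $C_2$ below, are fixed in Appendix C.

1. **Pilot.** For $n=2,4,8,\dots$, read two fresh samples of size $n$, with empirical p.m.f.s $p'$ and $p''$. Stop as soon as the following three conditions hold:
   - $p'$ is scalable and $\sigma(\mathcal I(p'))<1$;
   - with $\hat w=w(p')$ and $\hat\kappa=\kappa(p')$, we have $\hat\kappa\le2K$ and $n\ge C_2N\hat\kappa z/\varepsilon^2$;
   - the margins of $\hat wp''$ are within a factor $1\pm2\varepsilon$ of $a$ and $b$.
2. **Thinning.** Form a stream by keeping each further draw $Z$ with probability $\hat w_Z/\hat\kappa$.
3. **Balancing.** Pass this stream through $2T+1$ alternating row and column steps, each reading its input on demand.
4. **Correction.** Let $\mathbf i$ be an item leaving the last step. With probability $\varepsilon$, compute $\hat G_{\mathbf i}$ from fresh draws and set $H=\hat G_{\mathbf i}/\varepsilon$. Otherwise set $H=0$. Release the item with probability $(1+H)/(1+\varepsilon)$.

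**Remark 3.4.** The pilot affects only the cost: the outputs are exact whatever admissible $\hat w$ it returns. Steps 1–3 are elementary to implement. If Step 4 is omitted, Proposition 2.1 shows that the first $m$ outputs are within total variation distance $4mN^{3/2}Ke^{-\gamma T/4}$ of an exact sample. □

## 4. Optimality

Call a cell *light* for $p$ if $u=\mathcal I(p)$ satisfies $Nu_{ij}\le c\gamma^2/\log(eN)$, with $c$ as in Proposition 2.2. Empty cells are light. In the copula case with $r=s$, all cells are light as soon as $\max r^2u_{ij}\le c\gamma^2r/\log(er)$.

**Proposition 4.1 (Cost per output).** *Let $\gamma\le1/2$ and $K\ge2$. Consider a procedure that is exact on $\mathcal P_{\gamma,K}$, and let $p\in\mathcal P_{2\gamma,K/2}$. Then, for every $m$:*

1. *$\mathbb E_p\tau_m\ge m\,w_{ij}(p)$ for every light cell $(i,j)$;*
2. *$\mathbb E_p\tau_m\ge m\,\kappa(p)$ if the procedure is a subsampling procedure.*

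The reason for the first assertion is that exactness forces subsampling on light cells. A procedure cannot output such a cell more often than it has seen it.

**Proposition 4.2 (Start-up cost).** *Take uniform targets, $\gamma<1$, $K>1$ and an integer $k\ge1$. There are $c'>0$ and $r_0$, depending only on $(\gamma,K,k)$, with the following property. For all even $r\ge r_0$ and all even $s$, every procedure that is exact on $\mathcal P_{\gamma,K}$ satisfies*
$$
\sup_{p\in\mathcal P_{\gamma,K}}\mathbb E_p\tau_1\ge c'r^{k/(k+1)} .
$$

Its proof uses moment matching, as in Wu and Yang (2016) and Zeng et al. (2024).

## 5. Margin-free inference on copula p.m.f.s

In this section the targets are uniform, so $u=\mathcal I(p)$ is the copula p.m.f. We first note that a random sample size cannot be avoided.

**Proposition 5.1 (No analog of ranks).** *Consider a possibly randomized statistic of a fixed number of draws. Suppose that, on a nonempty open set of p.m.f.s with rectangular support, its law depends on $p$ only through $u$. Then its law does not depend on $p$ at all.*

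Yule's coefficient of Geenens (2020) is $\Upsilon(u)=\sum f_{ij}u_{ij}$, where
$$
f_{ij}=\frac{12\,(i-\frac{r+1}2)(j-\frac{s+1}2)}{\sqrt{(r^2-1)(s^2-1)}}\in[-3,3].
$$

**Corollary 5.2 (Finite-sample inference).** *Let $p\in\mathcal P_{\gamma,K}$, fix $m$, and let $V_1,\dots,V_m$ be the outputs of Theorem 3.1.*

1. *The law of any statistic of $V_1,\dots,V_m$ depends on $p$ only through $u$, and $\prod_lu_{V_l}$ is their likelihood.*
2. *The mean $m^{-1}\sum_lf_{V_l}$ is unbiased for $\Upsilon(u)$. With probability at least $1-\alpha$, it is within $3\sqrt{2\log(2/\alpha)/m}$ of $\Upsilon(u)$.*
3. *The empirical distribution function of the outputs estimates that of $u$ with expected uniform error at most $C/\sqrt m$.*
4. *Any level-$\alpha$ test designed for $m$ draws from $u$ has level $\alpha$ when applied to the outputs. So does the test that rejects only if, in addition, $\tau_m\le n$. This restriction to $n$ observations lowers the power by at most $\mathbb E_p\tau_m/n$.*

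**Example 5.3.** Kojadinovic and Martini (2024) build parametric models by discretizing a continuous copula on a regular grid. Discretization cannot increase the maximal correlation. The latter is smaller than one for nondegenerate normal copulas and for copulas with a density bounded away from zero, such as Frank's. It is also smaller than one for the Clayton and Gumbel–Hougaard copulas (Longla and Peligrad, 2012).

For each of these copulas, one value of $\gamma$ therefore serves for all $r$ and $s$, even when the density is unbounded. Take $r=s\to\infty$, with $K$ at most polynomial in $r$, and let $\delta\to0$ slowly. Then any $m\gg r\log^6r$ exact pseudo-observations cost $(1+o(1))\kappa(p)m$ observations on average. If $\kappa(p)m=o(r^2)$, almost all cells of the observed table are empty. □

## 6. Concluding remarks

For bivariate tables with known bounds $\gamma$ and $K$, the copula p.m.f. can be sampled exactly, and after a start-up period almost as cheaply as if the weights were known. We close with the limits of this result.

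- Exactness is guaranteed only if the bounds $\gamma$ and $K$ are correct. We do not know whether they can be dispensed with at a comparable start-up cost.
- Only draws are counted. Step 4 uses a smooth cut-off around $\mathcal P_{\gamma,K}$, and we do not bound the time needed to evaluate it. We have not tried to optimize the constants or the power of $\ell$.
- The procedure discards data. For one functional of a small fixed table, we claim no gain in efficiency over the plug-in estimator.
- Proposition 3.2 holds in any dimension. The rest of the argument uses the monotonicity of $\Phi$, which is specific to two margins.

## Appendix A. Proofs of the results of Section 2

**Proof of Proposition 2.1.** Fix $t$. Add a constant to $f_0$ so that $\max f_t=-\min f_t$. Then $\min f_0\le0\le\max f_0$. For $n\le t$, let $g_n=e^{f_n}$ and
$$
A_n=\mathbb E_b(g_n-1)_+^2,\qquad B_n=\mathbb E_b(1/g_n-1)_+^2 .
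$$
For any $k\ge0$ on $I_s$, the definition of $\sigma(u)$ and the Cauchy–Schwarz inequality give
$$
\mathbb E_a(Pk)^2\le(1-\gamma)\mathbb E_bk^2+\gamma(\mathbb E_bk)^2\le\big(1-\gamma\,b\{k=0\}\big)\mathbb E_bk^2.\tag{A.1}
$$

The function $x\mapsto(1/x-1)_+^2$ is convex on $(0,\infty)$, and $g_{n+1}=1/Q(1/Pg_n)$. By Jensen's inequality and (A.1),
$$
A_{n+1}\le\mathbb E_a(Pg_n-1)_+^2\le\mathbb E_a\{P(g_n-1)_+\}^2\le(1-\gamma\,b\{g_n\le1\})A_n .
$$
Similarly, $1/g_{n+1}\le QP(1/g_n)$, so $(1/g_{n+1}-1)_+\le QP(1/g_n-1)_+$. As $Q$ is an $L^2$ contraction, $B_{n+1}\le(1-\gamma\,b\{g_n\ge1\})B_n$.

The two probabilities sum to at least one. Hence $A_tB_t\le e^{-\gamma t}A_0B_0$.

By our normalization, both $A_t$ and $B_t$ are at least $(e^{\operatorname{osc}f_t/2}-1)^2/N$. Moreover,
$$
\sqrt{A_0B_0}\le(e^{\max f_0}-1)(e^{-\min f_0}-1)\le(e^{\operatorname{osc}f_0/2}-1)^2 .
$$
Taking fourth roots completes the proof. □

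**Proof of Proposition 2.2.** Let $\bar x$ be $x$ normalized to a p.m.f. Standard singular value inequalities give $\sigma(\bar x)\le(\sigma(u)+\eta)/(1-\eta)$. So $\sigma(\bar x)^2\le1-\gamma/2$ if $c$ is small.

Let $\bar\Phi$ be the map (2.2) for $\bar x$ and its own margins. By Proposition 2.1, there is $t_0\le C\log(eN)/\gamma$ such that $\operatorname{osc}\bar\Phi^{t_0}(f)\le\frac12\operatorname{osc}f$ whenever $\operatorname{osc}f\le1$.

The IPFP for $x$ with targets $a,b$ updates the logarithms of the column factors by
$$
\Psi(f)_j=\log b_j-\log\sum_i\frac{x_{ij}a_i}{\sum_lx_{il}e^{f_l}} .
$$
Replacing $a_i$ and $b_j$ by $x_{i+}$ and $x_{+j}$ gives $\bar\Phi$, so $\|\Psi(f)-\bar\Phi(f)\|_\infty\le4\eta$. By non-expansiveness,
$$
\operatorname{osc}\Psi^n(f)\le\operatorname{osc}\bar\Phi^n(f)+8\eta n .
$$
Since $16\eta t_0\le1$, the set $\{\operatorname{osc}f\le16\eta t_0\}$ is invariant under $\Psi^{t_0}$. Thus $\operatorname{osc}\Psi^n(0)\le24\eta t_0$ for all $n$.

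Consider $F(f)=\sum_jb_jf_j-\sum_ia_i\log\sum_jx_{ij}e^{f_j}$. It is unchanged when a constant is added to $f$, so it is bounded along the orbit. The IPFP is block coordinate ascent for the dual problem. Hence each application of $\Psi$ increases $F$ by at least the Kullback–Leibler divergence of $b$ from the current column margin. These divergences therefore tend to zero.

Any limit point $f$ of the orbit, modulo constants, thus yields a scaling of $x$, with $w_{ij}=a_ie^{f_j}/\sum_lx_{il}e^{f_l}$. Then $|\log w_{ij}|\le24\eta t_0+2\eta$. Finally, $\sigma(\mathcal I(x))\le(\max w)(\sigma(u)+\eta)$, whose square is at most $1-\gamma/2$ for small $c$. □

## Appendix B. Proofs of Propositions 3.2 and 3.3

**Proof of Proposition 3.2.** The subsequences of the stream in the different rows are independent. Each is i.i.d. from the corresponding conditional law, and all are independent of the labels. This proves the first claim.

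Let $R_i(n)$ be the position in the stream of the last item of row $i$ used among the first $n$ outputs, or $0$ if there is none. The number of inputs required is $\max_iR_i(n)$. The process $R_i$ is a random walk. Its increment $\zeta$ is $0$ with probability $1-a_i$, and is otherwise geometric on $\{1,2,\dots\}$ with parameter $v_{i+}$.

Let $\lambda=\varepsilon/\{(1+\varepsilon)N\mu\}$. Since $v_{i+}\ge1/(N\mu)$, we have $\lambda\le v_{i+}\varepsilon/(1+\varepsilon)$. Therefore
$$
\mathbb Ee^{\lambda\zeta}\le1+\frac{a_i\lambda}{v_{i+}-\lambda}\le e^{(1+\varepsilon)\mu\lambda}.
$$
Put $S=\max_i\sup_{n\ge0}[R_i(n)/\{(1+\varepsilon)\mu\}-n]$. The maximal inequality for nonnegative supermartingales gives $\mathrm P(S>y)\le re^{-\varepsilon y/N}$. Integrating gives the bound on $\mathbb ES$. □

Proposition 3.3 rests on two lemmas. Put $L=2\log(2NK)$.

**Lemma B.1.** *Let $\hat w$ be admissible. There are $\xi\in[\Lambda^{-C},1]$ and $t_1\le C\gamma^{-1}\log\Lambda$ with the following property. On*
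$$
\Omega=\{q\in\mathbb C^{r\times s}:\|q-p\|_\infty<\xi\text{ for some }p\in\mathcal P_{\gamma,K}\},
$$
*the rational functions $W^{[t]}_{\mathbf i}$ are holomorphic and zero-free, and they converge to a holomorphic function $W^{[\infty]}_{\mathbf i}$. For $t\ge t_1$,*
$$
|W^{[\infty]}_{\mathbf i}/W^{[t]}_{\mathbf i}-1|\le e^{-\gamma(t-t_1)/2}.
$$
*Moreover, $W^{[\infty]}=w$ on $\mathcal P_{\gamma,K}$.*

*Proof.* Fix $p\in\mathcal P_{\gamma,K}$, with weights $w=(\alpha_i\beta_j)$ and $u=wp$. Define $P_q$, $Q_q$ and $\Phi_q$ as in (2.2), with $u$ replaced by $wq$ and with $a,b$ unchanged. Let $f_0=\log(\hat\beta/\beta)$ and $f_t(q)=\Phi_q^t(f_0)$. Then
$$
W^{[t]}_{ij}(q)=w_{ij}\exp E_q(f_t(q))_{ij},\qquad\text{where }E_q(f)_{ij}=f_j-\log P_qe^f(i).
$$
Adding a constant to $f_t$ does not change $W^{[t]}$ or its successors. By (2.1), we may thus assume that $f_0$ lies in the real box $B=\{\|f\|_\infty\le L\}$, which is invariant under $\Phi_p$. Proposition 2.1 gives $W^{[t]}(p)\to w$.

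For $f\in B$, the entries of $P_pe^f$ and $Q_p(1/P_pe^f)$ lie in $[e^{-L},e^L]$. Also $e^L$, $rs$, $\max w$, $1/a_i$ and $1/b_j$ are all at most $\Lambda^C$. Hence there is $M=\Lambda^C$ such that $\Phi_q(f)$ and $E_q(f)$ are holomorphic in $(q,f)$ within distance $1/M$ of $\{p\}\times B$, with first and second derivatives bounded by $M$. Distances and operator norms here refer to $\|\cdot\|_\infty$.

Let $|f|$ denote the $L^2(b)$ norm of $f-\mathbb E_bf$, so that $\|f\|_\infty\le\sqrt N|f|$ for centered $f$. Put $\varrho=\gamma/(4NM)$. By Proposition 2.1, there is $t_1\le C\gamma^{-1}\log\Lambda$ with $\operatorname{osc}f_{t_1}(p)\le\varrho/2$. Let
$$
\xi=\min\Big\{\frac1{(3Mt_1)^2},\ \frac{\gamma\varrho}{4Mt_1}\Big\},
$$
and let $\|q-p\|_\infty<\xi$.

*Up to time $t_1$.* For $f\in B$, the derivative of $\Phi_p$ at $f$ is a product of two stochastic matrices, so it has norm one. By Taylor's formula, $d_t=\|f_t(q)-f_t(p)\|_\infty$ satisfies
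$$
d_{t+1}\le d_t+M\xi+M(d_t+\xi)^2
$$
as long as $d_t\le1/M$. By induction, $d_t\le2M\xi t\le\varrho/2$ for $t\le t_1$. Thus $|f_{t_1}(q)|\le\varrho$.

*After time $t_1$.* We now center $f_t$ at each step. The derivative of $\Phi_p$ at $0$ is $QP$, which contracts $|\cdot|$ by the factor $1-\gamma$. On the ball of centered complex $f$ with $|f|\le\varrho$, the derivative of $\Phi_q$ therefore has $|\cdot|$-norm at most $1-\gamma+NM\varrho\le1-\gamma/2$. Also $|\Phi_q(0)|\le M\xi\le\gamma\varrho/2$.

So the centered map sends this ball into itself and is a contraction on it. Its fixed point $f_\infty$ satisfies $|f_t-f_\infty|\le2\varrho e^{-\gamma(t-t_1)/2}$, and hence
$$
\|E_q(f_t)-E_q(f_\infty)\|_\infty\le\tfrac12e^{-\gamma(t-t_1)/2}.
$$
This gives the stated bound and uniform convergence. The functions $W^{[t]}$ do not depend on the chosen center $p$, so their limit is well defined on $\Omega$. □

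**Lemma B.2.** *Let $G$ be a $C^3$ function on $\mathbb R^{r\times s}$ whose partial derivatives of orders $0$ to $3$ are bounded by $M$. There is an estimator that is unbiased for $G(p)$ for every p.m.f. $p$, is bounded by $C(rs)^3M$, and uses at most $C$ draws on average.*

*Proof.* For a p.m.f. $x$, let $\Sigma(x)=\operatorname{diag}(x)-xx^\top$ and $\mathcal LG(x)=\operatorname{tr}\{\Sigma(x)\nabla^2G(x)\}$. On the simplex, $\mathcal LG$ is bounded by $2M$ and is $CM$-Lipschitz for the $\ell^1$ norm. Put $G_n=G-\mathcal LG/(2n)$.

Let $D_0$ be $G_1$ evaluated at the empirical p.m.f. of one draw. For $k\ge1$, put $n=2^{k-1}$. Let $x$ be the empirical p.m.f. of $2n$ draws and $x'$ that of a uniformly chosen half of them. Define
$$
D_k=G_{2n}(x)-\mathbb E\{G_n(x')\mid x\}.
$$
The means of the $D_k$ telescope, so $\sum_k\mathbb ED_k=G(p)$.

Given $x$, the vector $x'$ has mean $x$ and covariance $\Sigma(x)/(2n-1)$. By Hoeffding's inequality for sampling without replacement, $\mathbb E(\|x'-x\|_1^3\mid x)\le C(rs)^3n^{-3/2}$. Taylor's formula then gives
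$$
D_k=\mathcal LG(x)\Big(\frac1{2n}-\frac1{4n}-\frac1{4n-2}\Big)+O\big((rs)^3Mn^{-3/2}\big).
$$
The bracket is $O(n^{-2})$. Thus $|D_k|\le C(rs)^3M2^{-3k/2}$ for all $k\ge0$.

Choose $k$ with probability $\pi_k$ proportional to $2^{-3k/2}$, and return $D_k/\pi_k$. The expected number of draws is $\sum_k\pi_k2^k\le C$. □

**Proof of Proposition 3.3.** Let $G=W^{[\infty]}_{\mathbf i}/W^{[T]}_{\mathbf i}-1$, which is real on the real points of $\Omega$. By Lemma B.1 and Cauchy's estimates, its partial derivatives of order at most $3$ are bounded by $C\xi^{-3}e^{-\gamma(T-t_1)/2}$ within distance $\xi/2$ of $\mathcal P_{\gamma,K}$.

Let $\psi$ be the convolution of the indicator of the real $\xi/4$-neighborhood of $\mathcal P_{\gamma,K}$ with a product of copies of a fixed smooth density, rescaled to $[-\xi/8,\xi/8]$. Then $\psi=1$ on $\mathcal P_{\gamma,K}$, and $\psi$ vanishes beyond distance $3\xi/8$. Its partial derivatives of order at most $3$ are bounded by $C\xi^{-3}$.

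Apply Lemma B.2 to $\psi G$, extended by zero. The factors $(rs)^3$, $\xi^{-6}$ and $e^{\gamma t_1/2}$ are all at most $\Lambda^C$. □

## Appendix C. Proof of Theorem 3.1

Fix $p\in\mathcal P_{\gamma,K}$, and write $u$, $w$ and $\kappa$ for its projection, weights and largest weight. Each draw is assigned to Step 1, 2 or 4 before it is read. We may therefore regard these steps as fed by independent i.i.d. sequences.

The constants are chosen in the order $C_2$, $c_0$, $C_0$, $C_1$. Given $c_0$, we take $C_0$ so large that Proposition 3.3 gives $|\hat G_{\mathbf i}|\le\varepsilon^2$, and that Proposition 2.1 gives $\operatorname{osc}f_T\le\varepsilon$ whenever $\operatorname{osc}f_0\le L$. This is possible because $e^{-\gamma T}\le(\Lambda/\delta)^{-C_0}$, while $1/\varepsilon\le C(C_0/c_0)(\Lambda/\delta)^C$. Note also that $L\le2T$ and $T\ge\log(eN)/\gamma$.

**The pilot.** Call $\hat w$ *good* if the margins of $\hat wp$ are within a factor $1\pm3\varepsilon$ of $a$ and $b$. Given $p'$, each row or column sum of $\hat wp''$, divided by its target, is an average of $n$ i.i.d. variables in $[0,N\hat\kappa]$. By Chernoff's bounds, for large $C_2$, a given round stops with a $\hat w$ that is not good with probability at most $e^{-z}$.

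We next show that the pilot stops early. The matrix $x=wp'$ has mean $u$. The matrix $((x_{ij}-u_{ij})/\sqrt{a_ib_j})$ is a sum of $n$ independent centered matrices of norm at most $R=2N\kappa/n$. Since $\sum_jp_{ij}w_{ij}^2/(a_ib_j)\le N\kappa$, and likewise for columns, its variance parameter is at most $\nu=N\kappa/n$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that the norm of this sum exceeds $\eta$ by
$$
(r+s)\exp\Big(-\frac{\eta^2/2}{\nu+R\eta/3}\Big).
$$
Take $\eta=c\varepsilon/T$ and
$$
n\ge n^*=CN\kappa z/\eta^2 .
$$
Adding Chernoff's bounds for the margins, $x$ satisfies the hypotheses of Proposition 2.2 with probability at least $1-CNe^{-z}$. For small $c$, that proposition shows that $p'$ is scalable and that $|\log(\hat w_{ij}/w_{ij})|\le\varepsilon/2$.

In that case $\hat\kappa\le2\kappa\le2K$, the size condition holds, and the margins of $\hat wp$ are within a factor $1\pm\varepsilon$ of their targets. The check on $p''$ then succeeds with probability at least $1-4Ne^{-z}$.

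For large $C_1$, each round with $n\ge n^*$ therefore stops with probability at least $3/4$. So the pilot uses at most $Cn^*$ draws and at most $C\log n^*$ rounds on average. Consequently,
$$
\mathrm P(\hat w\text{ is not good})\le Ce^{-z}\log n^* .\tag{C.1}
$$
By (2.1) applied to $p'$, the returned $\hat w$ is always admissible.

**Exactness.** Condition on the pilot. Step 2 produces an i.i.d. stream with p.m.f. proportional to $\hat wp$. By Proposition 3.2, Step 3 produces an i.i.d. stream with p.m.f. $v=W^{[T]}(p)p$. In Step 4 we have $|H|\le\varepsilon$, so the release probability lies in $[0,1]$. By Proposition 3.3, an item equals $\mathbf i$ and is released with probability
$$
v_{\mathbf i}\,\frac{1+\mathbb E_p\hat G_{\mathbf i}}{1+\varepsilon}=\frac{u_{\mathbf i}}{1+\varepsilon}.
$$
The released items are thus i.i.d. from $u$, whatever the pilot. They form a subsample of the data.

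**Cost.** Still conditionally on the pilot, the number $m'$ of items examined in Step 4 for $m$ outputs has mean $(1+\varepsilon)m$. By Wald's identity, Step 4 uses at most $C\varepsilon m$ draws on average.

Let $J=2T+1$, and let $\mu_t\ge1$ and $S_t$ be the quantities of Proposition 3.2 for the $t$th balancing step. The bound of that proposition holds for all $n$ at once, so it can be composed. Step 3 therefore reads at most
$$
\prod_{t\le J}\{(1+\varepsilon)\mu_t\}\,\Big(m'+\sum_{t\le J}S_t\Big)
$$
thinned items.

The waiting times in Step 2 are geometric with mean $\hat\kappa/\sum\hat w_{ij}p_{ij}$, and they are independent of the values kept. Hence the conditional expected number of draws in Step 2 is at most
$$
A\Big\{(1+\varepsilon)m+\frac{JN\log(eN)}\varepsilon\Big\},\qquad\text{where }A=\frac{\hat\kappa}{\sum\hat w_{ij}p_{ij}}\prod_{t\le J}\{(1+\varepsilon)\mu_t\}.
$$

Suppose first that $\hat w$ is good. By (M), all multipliers lie in $[e^{-C\varepsilon},e^{C\varepsilon}]$. This bounds each $\mu_t$ and also gives $\hat w\le e^{C\varepsilon J}W^{[T]}(p)$. By (2.3) and the choice of $C_0$, we have $W^{[T]}(p)\le e^{\varepsilon}w$ in every cell. Therefore
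$$
A\le\kappa e^{C\varepsilon T}=\kappa e^{Cc_0\delta},
$$
with $C$ independent of $c_0$ and $C_0$.

For any admissible $\hat w$, the thinned p.m.f. is within a factor $e^{\pm2L}$ of $u$. So $\mu_t\le e^{4L}$ by (M). The mean waiting time is at most $e^L$. Hence $A\le e^{CT^2}$ in all cases. By (C.1), for large $C_1$, the event that $\hat w$ is not good contributes at most $\varepsilon$ to $\mathbb EA$.

Altogether,
$$
\mathbb E_p\tau_m\le Cn^*+C\varepsilon m+(\kappa e^{Cc_0\delta}+\varepsilon)\Big\{(1+\varepsilon)m+\frac{JN\log(eN)}\varepsilon\Big\}.
$$
For small $c_0$, the coefficient of $m$ is at most $(1+\delta)\kappa$. The remaining terms are at most $C\kappa NT^6/\delta^2$. □

## Appendix D. Proofs of the results of Sections 4 and 5

**Proof of Proposition 4.1.** Fix a light cell $\mathbf i$. Let $n_{\mathbf i}$ be its number of occurrences among the first $\tau_m$ draws, and $m_{\mathbf i}$ its number of occurrences among the first $m$ outputs.

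If $p_{\mathbf i}>0$, let $q^t$, for $t\in(0,1]$, be obtained by multiplying $p_{\mathbf i}$ by $t$ and renormalizing. If $p_{\mathbf i}=0$, let $q^t=(1-t)p+t\mathbf 1_{\mathbf i}$ for small $t>0$. Up to a constant factor, $w(p)q^t$ differs from $u$ in the cell $\mathbf i$ only. Proposition 2.2, applied with $2\gamma$ in place of $\gamma$, shows that $q^t\in\mathcal P_{\gamma,K}$. In the second case it also shows that $w(q^t)\to w(p)$ as $t\to0$.

We claim that $n_{\mathbf i}\ge m_{\mathbf i}$ almost surely under each $q^t$. Otherwise there is a finite data sequence, containing $\mathbf i$ exactly $n$ times, on which the procedure stops with $m_{\mathbf i}=k>n$ with positive probability. As $t\to0$, this event has probability at least a constant times $t^n$. But $\mathcal I(q^t)_{\mathbf i}\le Kq^t_{\mathbf i}=O(t)$, so exactness gives $\mathrm P_{q^t}(m_{\mathbf i}=k)=O(t^k)$. This is a contradiction.

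If $p_{\mathbf i}>0$, then $p=q^1$, and Wald's identity gives
$$
mu_{\mathbf i}=\mathbb E_pm_{\mathbf i}\le\mathbb E_pn_{\mathbf i}=p_{\mathbf i}\,\mathbb E_p\tau_m.\tag{D.1}
$$
If $p_{\mathbf i}=0$, we split according to the first occurrence of $\mathbf i$ in the data:
$$
1-\{1-t\,w_{\mathbf i}(q^t)\}^m\le\mathrm P_{q^t}(n_{\mathbf i}\ge1)=\sum_{n\ge1}t(1-t)^{n-1}\mathrm P_p(\tau_m\ge n)\le t\,\mathbb E_p\tau_m .
$$
Dividing by $t$ and letting $t\to0$ proves the first assertion.

For a subsampling procedure, (D.1) holds for every nonempty cell. Empty cells are light. The second assertion follows. □

**Proof of Proposition 4.2.** In this proof, constants depend on $(\gamma,K,k)$. Choose $\eta\in(0,1)$ with $\eta^2\le1-\gamma$ and $1+\eta\le K$. By the invertibility of Vandermonde matrices, there is a signed measure $\nu$ on $k+1$ points of $[1,1+\eta]$, of total variation one, such that
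$$
\theta=\int d\nu>0,\qquad\int y^j\,d\nu(y)=0\quad(1\le j\le k).
$$
Under the prior $\pm$, draw $y$ from $|\nu|$ and put $t=\pm\operatorname{sign}\nu(\{y\})$. Then $\mathbb E_\pm t=\pm\theta$. Since $t^2=1$, the moments $\mathbb E_\pm(y^jt^i)$ with $1\le j\le k$ and $i\ge0$ agree under the two priors.

Assign i.i.d. pairs $(y_l,t_l)$ to the pairs of rows $\{l,l+r/2\}$, $l\le r/2$. Call a cell *concordant* if its row and column both lie in the first halves or both lie in the second halves. In the $l$th pair of rows, let $u_{ij}=(1+\eta t_l)/(rs)$ on concordant cells and $u_{ij}=(1-\eta t_l)/(rs)$ on the others. Let $p_{ij}$ be proportional to $y_lu_{ij}$.

Then $\mathcal I(p)=u$, $\sigma(u)=\eta$ and $\kappa(p)\le1+\eta$, so $p\in\mathcal P_{\gamma,K}$. An exact output is concordant with probability $(1\pm\eta\theta)/2$ under the two priors.

Now observe independent Poisson counts in the cells, with means proportional to $p$ and with total mean $\lambda y_l$ in the $l$th pair of rows, where $\lambda\le1$. For each pair, the concordant and discordant totals are sufficient. They are Poisson with means $\lambda y_l(1\pm\eta t_l)/2$. Expanding their probabilities in powers of $\lambda$ and using the matched moments, the two mixtures for one pair are within total variation distance $C\lambda^{k+1}$.

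Take $\lambda=cr^{-1/(k+1)}$, so that the distance for the whole table is at most $\eta\theta/2$. With probability tending to one, there are at least $\lambda r/4$ points. Given $p$ and their number, the points in random order are i.i.d. from $p$. Running the procedure on them and using Markov's inequality gives
$$
\eta\theta\le\frac{\eta\theta}2+\frac{8\sup_p\mathbb E_p\tau_1}{\lambda r}+o(1),
$$
which proves the result. □

**Proof of Proposition 5.1.** The probability $h(p)$ of any event determined by the statistic is a polynomial in $p$. Fix $p$ in the open set. Let $p^t$ be obtained by multiplying its first row and its first column by $t>0$ and renormalizing. All the $p^t$ have the same copula p.m.f. The rational function $t\mapsto h(p^t)$ is constant near $1$, and hence constant.

As $t\to\infty$, $p^t$ tends to the point mass at $(1,1)$. So $h(p)$ equals the value of $h$ at that point mass. Thus $h$ is constant on an open set, and therefore on the whole simplex. □

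**Proof of Corollary 5.2.** The outputs are i.i.d. from $u$, which gives the first assertion. The second follows from Hoeffding's inequality. The third is the standard maximal inequality for the Vapnik–Chervonenkis class of quadrants (van der Vaart and Wellner, 1996, Section 2.14). For the fourth, shrinking a rejection region cannot raise the level, and Markov's inequality bounds $\mathrm P_p(\tau_m>n)$. □
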